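# Size-Independent State Estimation of Unstable Linear Gaussian Networks with Constant Norm-Bounded Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies state estimation for networks of identical nominal linear nodes, each with its own unknown constant perturbation. The degree and the coupling norm are bounded. The noise and the initial state are zero-mean Gaussian, and the initial covariance is well conditioned and not small relative to the noise. The network may be unstable, so the model error may grow exponentially. A rank condition on one node is shown to be necessary and sufficient for the existence, at every uncertainty radius, of an estimator whose mean-square error per node is bounded uniformly in time and network size. The condition says only that every network in the class is detectable. If the node's zeros stay bounded under bounded coupling, the estimator is distributed and has a fixed cost per node. If the rank condition holds at all coupling strengths, two exchanges per step suffice, and one may not. The main tool is a dimension-free Cayley–Hamilton theorem for Gaussian trajectories.

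## I. Introduction

In a large network, each node should estimate its own state with a cost and an accuracy that do not depend on the number of nodes $N$. This is difficult when the dynamics are both uncertain and unstable. A parameter error then multiplies a growing state, and the number of unstable modes that reach one node may be proportional to $N$. Earlier work follows either a robust or an adaptive approach.

The robust approach treats model error as a disturbance. Building on regularized least squares [2] and on variance-constrained network filters [3], [4], Duan, Wang, Duan and Chen [1] designed a distributed estimator for uncertain nonlinear networks. Their bound on the mean-square error (MSE) needs a coupling condition that tightens as $N$ grows. It also assumes that the uncertainty times the state is uniformly bounded [1, Assumption 5], which excludes unstable modes on which the uncertainty acts. Later stability conditions [5], [6], and size-uniform results for weakly interacting blocks [7], concern known models.

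The adaptive approach learns the model. Prediction of explosive autoregressions is classical [8]. Online output prediction has been studied for non-explosive systems [9] and, recently, for partially observed unstable ones [10]. Muntwiler, Köhler and Zeilinger [11] obtain practically stable state estimates without persistent excitation whenever an estimator with a deterministic disturbance gain exists. These works treat a single system. For networks, no deterministic gain can in general be uniform in $N$, as Section IV shows.

This paper shows that a uniform bound nevertheless holds in mean square. It is restricted to linear dynamics, constant uncertainties, bounded degree and coupling norm, and the Gaussian model of Assumption 1. There are three contributions.

*First*, the future state of an $n$-dimensional node is shown to be a combination of $n+5$ of its past states, with random weights whose fourth moments are bounded independently of $N$ (Theorem 1).

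*Second*, this result converts any fixed-lag estimator with uniformly bounded fourth error moments into a filter or predictor, using one small regression per node (Theorem 2).

*Third*, an exact criterion is given for size-independent estimation at every uncertainty radius (Theorem 3). It needs neither stability nor a bound on the state. The estimator is distributed under an additional condition on the zeros (Assumption 2).

Section II states the problem, Section III gives the results, Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Notations and Useful Lemmas

*Notations*: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\dagger$ the pseudoinverse. For a random vector, $|X|_p=(\mathbb E\|X\|^p)^{1/p}$. The forward time shift is $q$. The uniform probability measure on the unit sphere of $\mathbb R^n$ is $d\theta$. A matrix function of a scalar $\lambda$ is evaluated at a square matrix $\Pi$ by replacing each term $f(\lambda)B$ with $f(\Pi)\otimes B$.

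**Lemma 1** (von Neumann [12]). If $\|\Pi\|\le\kappa$ and the scalar rational function $f$ has no pole in $|\lambda|\le\kappa$, then $\|f(\Pi)\|\le\max_{|\lambda|\le\kappa}|f(\lambda)|$.

**Lemma 2** ([13, Ch. 1]). Let $p_1,\dots,p_s$ be real polynomials in two variables. If they have no common nonconstant factor, they have finitely many common complex zeros. In any case, a real polynomial that vanishes at all their common complex zeros has a power of the form $\sum_j c_jp_j$, with real polynomials $c_j$.

**Lemma 3** (angular Gaussian density [14]). For an $n\times n$ matrix $V\succ0$ and a continuous function $f$ on the unit sphere,

$$\int f\Big(\frac{V^{1/2}\theta}{\|V^{1/2}\theta\|}\Big)\frac{\sqrt{\det V}}{\|V^{1/2}\theta\|^{n}}\,d\theta=\int f(\theta)\,d\theta .$$

### B. Problem Statement

For $i=1,\dots,N$, consider

$$\begin{aligned}x_{k+1,i}&=(F+E\Delta_i)x_{k,i}+\sum_{j\in\mathcal N_i}\pi_{ij}Gx_{k,j}+\omega_{k,i},\\ y_{k,i}&=Hx_{k,i}+\nu_{k,i}.\end{aligned}\tag{1}$$

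The matrices $F,G\in\mathbb R^{n\times n}$, $E\in\mathbb R^{n\times m}$ and $H\in\mathbb R^{r\times n}$ are known, and $E$ has full column rank. The real matrices $\Delta_i$ are constant and unknown. Node $i$ knows its weights $\pi_{ij}$, which vanish outside its neighbor set $\mathcal N_i$. This set may contain $i$. Vectors without a node index are stacked. With $\Pi=[\pi_{ij}]$, the network matrix is

$$A=\operatorname{diag}\{F+E\Delta_i\}+\Pi\otimes G.$$

Fix $\kappa>0$ and an integer $d\ge2$. A network is *admissible* if $\|\Pi\|\le\kappa$ and $|\mathcal N_i|\le d$ for all $i$. Then $\sum_j|\pi_{ij}|\le\sqrt d\,\kappa$.

**Assumption 1.** For some $\delta,\sigma>0$ and $\beta\ge1$, one has $\|\Delta_i\|_F\le\delta$ for all $i$. The vectors $x_0,\omega_0,\omega_1,\dots,\nu_0,\nu_1,\dots$ are independent and zero-mean Gaussian. Their covariances $\Sigma_0$, $Q$ and $R$ do not depend on time, and

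$$\beta^{-2}\sigma^2I\preceq\Sigma_0\preceq\sigma^2I,\qquad Q\preceq\sigma^2I,\qquad R\preceq\sigma^2I .$$

In one *exchange*, each node receives a real vector from each neighbor. The exchanges of step $k$ take place after $y_k$ is read and before the estimate is issued. An estimator is *distributed* if the number of exchanges per step, the message length, and each node's memory and work per step are bounded independently of $N$ and $k$. Arithmetic is exact.

For a horizon $h\ge0$, let $\hat x_{k+h|k,i}$ be an estimate of $x_{k+h,i}$ based on $y_0,\dots,y_k$. The goal is

$$\mathbb E\|\hat x_{k+h|k,i}-x_{k+h,i}\|^2\le C\sigma^2\tag{2}$$

for all $k$, $i$ and $N$, and all admissible networks that satisfy Assumption 1. Here and below, $C$ denotes constants that depend only on $F,G,E,H,\kappa,d,\delta,\beta,h$.

**Problem 1:** Which nodes allow (2) at every uncertainty radius $\delta$?

**Problem 2:** Can a distributed estimator achieve it?

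## III. Main Results

### A. Design of Distributed State Estimators

Let $E^\perp$ have full row rank and kernel $\operatorname{im}E$. Define

$$S(z,\lambda)=\begin{bmatrix}E^\perp(zI-F-\lambda G)\\H\end{bmatrix},\qquad \mathcal Z=\{(z,\lambda)\in\mathbb C^2:\operatorname{rank}S(z,\lambda)<n\}.$$

Thus $(z,\lambda)\in\mathcal Z$ when $z$ is an invariant zero of $(F+\lambda G,E,H)$. The criterion is

$$\operatorname{rank}S(z,\lambda)=n\quad\text{whenever }|z|\ge1\text{ and }|\lambda|\le\kappa.\tag{3}$$

The next assumption is needed only for the distributed implementation.

**Assumption 2.** For every $\kappa'>0$, the set $\{(z,\lambda)\in\mathcal Z:|\lambda|\le\kappa'\}$ is bounded.

The first stage of the estimator eliminates the uncertainty at the price of a lag. It combines the standard ideas of delayed inversion [15] and of design for systems that depend on a parameter [16].

**Lemma 4.** Suppose that (3) holds.

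(a) There are a real polynomial $\zeta(z,\lambda)$ and a real polynomial matrix $W=[W_1\ W_2]$ with $WS=\zeta I_n$. For $|\lambda|\le\kappa$, the leading coefficient of $\zeta$ in $z$ is nonzero, and all roots of $\zeta(\cdot,\lambda)$ satisfy $|z|<1$.

(b) Under Assumption 2, $\zeta$ can be taken monic in $z$. If $|z|<1$ throughout $\mathcal Z$, then $\zeta$ can also be taken independent of $\lambda$, and $(W,\zeta)$ independent of $\kappa$.

(c) Set $y_t=0$ for $t<0$ and $L=\max\{1,\deg_zW-\deg_z\zeta\}$. Let $\tilde x$ be the solution of

$$\big(\zeta(q,\Pi)\otimes I_n\big)\tilde x=W_2(q,\Pi)\,y\tag{4}$$

that vanishes in the remote past. Then $\tilde x_t$ uses measurements only up to time $t+L$. For admissible networks under Assumption 1, $|\tilde x_{t,i}-x_{t,i}|_4\le C\sigma$ for all $t\ge0$ and all $i$.

Appendix A contains the proof. The remaining stages remove the lag. Put $M=n+5$.

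**Algorithm 1** (node $i$ at step $k$, with $\tau=k-L$).

1. Compute $\tilde x_{\tau,i}$ from (4), exchange it, and store $u_{\tau,i}=\sum_j\pi_{ij}G\tilde x_{\tau,j}$. If $\tau<M$, output $0$ and skip the remaining steps.

2. Let $\hat\Delta_i$ be the minimum-norm solution of
$$\min_{\|\Delta\|_F\le\delta}\ \sum_{t=\tau-M}^{\tau-1}\big\|\tilde x_{t+1,i}-(F+E\Delta)\tilde x_{t,i}-u_{t,i}\big\|^2 .\tag{5}$$

3. Starting from $\xi_{0,i}=\tilde x_{\tau,i}$, iterate
$$\xi_{l+1,i}=(F+E\hat\Delta_i)\xi_{l,i}+\sum_j\pi_{ij}G\xi_{l,j}.\tag{6}$$

4. Output $\hat x_{k+h|k,i}=\xi_{L+h,i}$.

The algorithm uses neither $N$ nor the covariances.

**Proposition 1.** Under (3) and Assumption 2, Algorithm 1 is distributed. It needs at most $J+L+h$ exchanges of one $n$-vector per step, where $J=\max\{\deg_\lambda W,\deg_\lambda\zeta\}$.

*Proof.* Since $\zeta$ is monic, (4) gives $\tilde x_\tau=\sum_{j=0}^J(\Pi^j\otimes I_n)b_j$. Each node can form its block of $b_j$ from a fixed number of its own measurements and earlier values of $\tilde x$. Horner's rule evaluates the sum in $J$ exchanges. Iteration (6) takes $L+h$ exchanges, the first being that of Step 1. Problem (5) has $mn$ unknowns and one norm constraint. ∎

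### B. Boundedness Analysis of Extrapolation Weights

Problem (5) makes $E(\hat\Delta_i-\Delta_i)$ small on $M$ past states. It must also be small on future states. The Cayley–Hamilton theorem expresses a future state through $Nn$ past ones, with weights that may be exponential in $N$. The following theorem removes both dependences on $N$.

**Theorem 1.** Let $p\ge1$, $M>n+p$, $T\ge M$ and $\rho\ge1$. Let $\phi_0,\dots,\phi_T\in\mathbb R^n$ be jointly Gaussian with mean zero, and suppose that the joint covariance matrices satisfy

$$\operatorname{Cov}(\phi_1,\dots,\phi_T)\preceq\rho^2\operatorname{Cov}(\phi_0,\dots,\phi_{T-1}).\tag{7}$$

Put $\Phi=[\phi_0,\dots,\phi_{M-1}]$ and $c=\Phi^\dagger\phi_T$. Then

$$\phi_T=\Phi c\ \text{ almost surely},\qquad |c|_p\le K\rho^T,$$

where $K$ depends only on $n,p,M,T$.

Appendix B contains the proof.

**Remark 1.** The theorem applies to $\phi_t=BA^tx$ whenever $x$ is standard Gaussian in any dimension, $\|A\|\le\rho$, and $B$ has $n$ rows. When $\Phi$ has full row rank, $\|c\|^2$ is the leverage of a new regression sample, which has been studied for independent samples in, for example, [17]. Here the samples may be strongly dependent and $\Phi$ arbitrarily ill conditioned.

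### C. Boundedness Analysis of MSE

**Theorem 2.** Consider an admissible network under Assumption 1. Let $\tilde x_{t,i}$ be any random vectors with $|\tilde x_{t,i}-x_{t,i}|_4\le\epsilon$ for all $t\ge0$ and all $i$. For $\tau\ge M=n+5$, define $\hat\Delta_i$ and $\xi_{l,i}$ by (5) and (6). Then, for every $l\ge0$,

$$|E(\hat\Delta_i-\Delta_i)x_{\tau+l,i}|_2+|\xi_{l,i}-x_{\tau+l,i}|_2\le C_l(\sigma+\epsilon),$$

where $C_l$ depends only on $l,n,\|F\|,\|G\|,\|E\|,\kappa,d,\delta,\beta$.

Appendix C contains the proof. The main result follows.

**Theorem 3.** Fix $F,G,E,H$, $\kappa>0$ and $d\ge2$. The following statements are equivalent.

(i) The pair $(A,I_N\otimes H)$ is detectable for every admissible network and all real $\Delta_1,\dots,\Delta_N$.

(ii) The rank condition (3) holds.

(iii) For every $\delta>0$, $\beta\ge1$ and $h\ge0$, an estimator that does not know the $\Delta_i$ achieves (2).

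When they hold, Algorithm 1 achieves (2). Under Assumption 2, it is also distributed.

Appendix D contains the proof.

**Remark 2.** Statement (i) asks only that a stable centralized observer exist for each network separately, with the true model given. Theorem 3 shows that this already implies a bound that is uniform in $N$ and does not need the true model. If also $Q,R\succeq\beta^{-2}\sigma^2I$, the Kalman filter for the true model has error covariance at least $\beta^{-2}\sigma^2(1+\|H\|^2)^{-1}I$. Algorithm 1 is then within a factor independent of $N$ of that filter.

**Remark 3.** The equivalence ranges over all uncertainty radii. For one prescribed $\delta$, condition (3) is claimed only to be sufficient.

**Corollary 1.** Suppose that $|z|<1$ throughout $\mathcal Z$, and let $h=0$ and $L'=L+J+1$. For all $\kappa,d,\delta,\beta$, a distributed estimator achieves (2) with two exchanges per step. One exchange suffices if

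$$\vartheta:=\sqrt d\,\kappa\,\|G\|\sum_{l=0}^{L'-1}(\|F\|+\delta\|E\|)^l<1 .$$

Appendix E contains the proof. The condition $\vartheta<1$ does not involve $N$.

## IV. Examples

The examples are analytical. Below, $e_1,\dots,e_n$ are the coordinate vectors.

**Part 1: Checking the criterion.** Let $G=I$, and suppose that $(F,E,H)$ has finitely many invariant zeros $z_l$. Since $S(z,\lambda)=S(z-\lambda,0)$, Assumption 2 holds, and (3) becomes the sharp threshold

$$\kappa<1-\max_l|z_l|.$$

If there are no zeros, every $\kappa$ is allowed.

Next, let $F$ be lower Hessenberg with nonzero superdiagonal entries, let $G$ be lower triangular, and take $H=e_1^T$ and $E=e_n$. This includes second-order nodes with measured position and uncertain force. The equation $S(z,\lambda)v=0$ forces the entries of $v$ to vanish one after another. Hence $\mathcal Z$ is empty, and Corollary 1 applies at every coupling strength.

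**Part 2: Sharpness.** In the last class, take $n=3$, $F=e_1e_2^T+e_2e_3^T$, $G=e_3e_3^T$ and $\Delta_i=\theta_ie_3^T$. The third coordinate $v_{k,i}$ of $x_{k,i}$ satisfies

$$v_{k+1,i}=\theta_iv_{k,i}+\sum_j\pi_{ij}v_{k,j}+e_3^T\omega_{k,i}.$$

For $k\ge2$, $y_{k,i}$ equals $v_{k-2,i}$ plus noise independent of $v$. Unless stated otherwise, all covariances are identities and $h=0$. The *chain* is the network whose only nonzero weights are $\pi_{i+1,i}=2$.

**Proposition 2.** For this node, the following statements hold.

(a) If the lower bound on $\Sigma_0$ is dropped, every estimator on the chain, even a centralized one, has worst-case MSE at least $4^{N-1}$ over $|\theta_i|\le1$.

(b) With one exchange per step, every estimator on the chain has MSE at least $4^{N-1}$ at some node and time, even if all $\theta_i$ are known to be zero.

(c) If $N=1$, $\Pi=0$ and $\theta$ may vary in time within $\{-2,2\}$, every estimator has worst-case MSE at least $4^k$ at time $k\ge1$.

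(d) If $N=1$ and $\Pi=0$, no affine estimator with deterministic weights has bounded MSE for each constant $\theta\in[2,3]$.

*Proof.* (a) Let $v_{0,1}$ be standard normal, and let all other initial coordinates and all noise vanish. Take $\theta_i=0$ for $i<N$ and $\theta_N=\pm1$. Then $v_{N,N}=\pm2^{N-1}v_{0,1}$, while $y_0,\dots,y_N$ do not depend on the sign. The average MSE over the two signs is at least $4^{N-1}$.

(b) The variable $v_{0,1}$ enters $v_{N-1,N}$ with coefficient $2^{N-1}$. It enters $y_{t,j}$ only at $t=j+1$. At time $N-1$, node $N$ can know $y_{t,j}$ only for $t\le j$.

(c) The measurements up to time $k$ do not depend on $\theta_{k-1}$. One of its two values therefore gives an MSE of at least $4\,\mathbb Ev_{k-1}^2\ge4^k$.

(d) Suppose that $\hat v_k=a_k+\sum_{l=0}^k b_{k,l}y_{k-l}$ has bounded MSE for each such $\theta$. The measurement noise forces $\sup_k\sum_lb_{k,l}^2<\infty$. The coefficient of $v_0$ in the error,

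$$\theta^k\Big(1-\sum_{l\le k-2}b_{k,l}\theta^{-l-2}\Big),$$

must also be bounded. Along a subsequence, $b_{k,l}\to b_l$ for every $l$. Hence $\sum_lb_l\theta^{-l-2}=1$ on $[2,3]$. A power series in $1/\theta$ without a constant term cannot equal $1$ on an interval. ∎

The computation in (a) also works with $v_{0,1}=1$. Thus (2) cannot be deduced from an $H_\infty$ or input-to-state gain that is uniform in $N$.

## V. Conclusions

For the linear Gaussian networks considered here, detectability of every network in the class is equivalent to size-independent estimation under constant uncertainties of every radius. Under Assumption 2, a distributed estimator achieves it. The reason is that a one-step time shift multiplies the trajectory covariance by at most a fixed factor, which controls local extrapolation in any dimension. Nonlinear dynamics, nonzero means, and the exact criterion for one prescribed radius are not settled here.

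## Appendix A. Proof of Lemma 4

**(a)** Let $S_I=P_IS$ range over the $n\times n$ submatrices of $S$, where $P_I$ selects rows. By (3), the minors $\det S_I$ are not all zero. Let $f$ be their greatest common divisor in $\mathbb R[z,\lambda]$. By Lemma 2, $\mathcal Z=\{f=0\}\cup\mathcal Z_0$, where $\mathcal Z_0$ is finite and closed under conjugation.

Write $f=\sum_{l=0}^e f_l(\lambda)z^l$ with $f_e\not\equiv0$. Suppose that $f_e(\lambda_0)=0$ for some $|\lambda_0|\le\kappa$. By (3), some $f_l(\lambda_0)$ is nonzero. Then $f_l/f_e$ is unbounded as $\lambda\to\lambda_0$ within the disc. Up to sign, however, this ratio is an elementary symmetric function of the roots of $f(\cdot,\lambda)$, which lie in $|z|<1$. This contradiction shows that $f_e$ has no zero in $|\lambda|\le\kappa$.

To each $(z_j,\lambda_j)\in\mathcal Z_0$ assign the factor $z-z_j$ if $|z_j|<1$. Otherwise $|\lambda_j|>\kappa$ by (3), and the factor is

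$$z-z_j(\lambda/\lambda_j)^s.$$

Here one integer $s$ is chosen so that $|z_j|(\kappa/|\lambda_j|)^s<1$ at all such points. Let $\zeta_0$ be $f$ times all these factors. It is real, vanishes on $\mathcal Z$, and has the required leading coefficient and roots.

By Lemma 2, a power $\zeta$ of $\zeta_0$ equals $\sum_Ic_I\det S_I$. Then $W=\sum_Ic_I\operatorname{adj}(S_I)P_I$ satisfies $WS=\zeta I_n$.

**(b)** Under Assumption 2, $f(\cdot,\lambda_0)$ is never identically zero, and the roots stay bounded near every $\lambda_0\in\mathbb C$. The argument above then shows that $f_e$ has no complex zero. It is therefore constant and can be normalized to $1$.

If $|z|<1$ throughout $\mathcal Z$, Assumption 2 holds, and each $f_l$ is a bounded polynomial, hence constant. Only the factors $z-z_j$ occur, and $\kappa$ is not used in the construction.

**(c)** By compactness, there is $\gamma\in(0,1)$ such that all roots of $\zeta(\cdot,\lambda)$ satisfy $|z|<\gamma$ for $|\lambda|\le\kappa$. Long division gives

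$$W/\zeta=\sum_{s\ge-L}[B_{1,s}(\lambda)\ \ B_{2,s}(\lambda)]z^{-s},$$

with rational coefficients that have no poles in this disc. Cauchy's estimate on $|z|=\gamma$ bounds them by $C\gamma^s$ there. Applying Lemma 1 to each entry gives $\|B_{1,s}(\Pi)\|+\|B_{2,s}(\Pi)\|\le C\gamma^s$.

Extend all signals by zero to negative times, except that $\omega_{-1}=x_0$. By (1), the two block rows of $S(q,\Pi)$ map $x$ to $(I\otimes E^\perp)\omega$ and $y-\nu$. The leading coefficient of $\zeta(q,\Pi)$ is invertible, so (4) has the unique solution $\tilde x_t=\sum_sB_{2,s}(\Pi)y_{t-s}$. The identity $WS=\zeta I_n$ now yields

$$\tilde x_t-x_t=\sum_{s\ge-L}\big[B_{2,s}(\Pi)\nu_{t-s}-B_{1,s}(\Pi)(I\otimes E^\perp)\omega_{t-s}\big].$$

The terms are independent and zero-mean Gaussian, so the error covariance is at most $C\sigma^2I$. Each node's block has dimension $n$, which gives the fourth-moment bound. ∎

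## Appendix B. Proof of Theorem 1

Replacing $\phi_t$ by $\rho^{-t}\phi_t$ reduces (7) to $\rho=1$. Undoing this scaling multiplies each weight by at most $\rho^T$, and $\Phi^\dagger\phi_T$ is the weight vector of least norm. It therefore suffices to treat $\rho=1$.

Parts 1 and 2 assume that $(\phi_0,\dots,\phi_T)$ has nonsingular covariance. Then $V=\Phi\Phi^T\succ0$ almost surely. The constants $K_j$ depend only on $n,p,M,T$.

**Part 1: One fixed direction.** Fix a unit vector $\theta$. Put $X_t=\theta^T\phi_t$ and $Y=\Phi^T\theta=(X_0,\dots,X_{M-1})^T$. For complex polynomials $a(z)=\sum_ta_tz^t$ of degree at most $T$, define

$$X[a]=\sum_ta_tX_t,\qquad\langle a,b\rangle=\mathbb E\,X[a]\overline{X[b]}.$$

This is an inner product. By (7), its norm satisfies

$$\|za\|_X\le\|a\|_X\qquad(\deg a<T).\tag{8}$$

Let $\psi_0,\dots,\psi_M$ be the monic orthogonal polynomials, which are real, and put $s_j=\|\psi_j\|_X$. Each $\psi_j$ has least norm among monic polynomials of degree $j$. Hence

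$$s_{j+1}\le\|z\psi_j\|_X\le s_j .$$

The roots of $\psi_j$ lie in the closed unit disc, by an argument that goes back to Fejér [18]. Indeed, if $\psi_j=(z-z_0)a$, then $0=\langle\psi_j,a\rangle=\langle za,a\rangle-z_0\|a\|_X^2$, and (8) gives $|z_0|\le1$. The absolute values of the coefficients of $\psi_j$ therefore sum to at most $2^j$.

The variables $g_j=X[\psi_j]/s_j$, $0\le j<M$, form a standard Gaussian vector $g\in\mathbb R^M$. Moreover, $Y=Bg$ for a deterministic invertible matrix $B$. Since $s_M|g_j|\le s_j|g_j|\le2^j\|Y\|$,

$$s_M\|g\|\le2^M\|Y\|.\tag{9}$$

Divide the monomial of degree $T$ by $\psi_M$, with quotient $a$ and remainder $b$, where $\deg b<M$. Since $\psi_M$ is monic with bounded coefficients, the absolute coefficient sums of $a$ and $b$ are at most some $K_0$. Thus

$$X_T=X[b]+X[a\psi_M],\qquad |X[b]|\le K_0\|Y\|,\qquad \|a\psi_M\|_X\le K_0s_M,$$

where the last bound uses (8). Gaussian regression gives $X[a\psi_M]=\alpha^Tg+\alpha_0\eta$. Here $\eta$ is a standard normal linear combination of the $X_t$ that is independent of $g$, and $\|\alpha\|^2+\alpha_0^2\le K_0^2s_M^2$. Together with (9), this proves

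$$\frac{|X_T|}{\|Y\|}\le K_1\Big(1+\frac{|\eta|}{\|g\|}\Big).\tag{10}$$

**Part 2: Averaging over directions.** Put $w(\theta)=\sqrt{\det V}\,\|\Phi^T\theta\|^{-n}$. Note that $\|c\|=\|V^{-1/2}\phi_T\|$ and $\|\Phi^T\theta\|=\|V^{1/2}\theta\|$. Apply Lemma 3 with $f=1$ and with $f(u)=|u^TV^{-1/2}\phi_T|^p$. This gives

$$\int w\,d\theta=1,\qquad\int w(\theta)\Big(\frac{|\theta^T\phi_T|}{\|\Phi^T\theta\|}\Big)^pd\theta=\mu\|c\|^p,\tag{11}$$

where $\mu=\int|\theta_1|^p\,d\theta>0$.

Fix $\theta$ again, with $g$ and $\eta$ as in Part 1. Write $g=\varrho u$ with $\varrho=\|g\|$. Gaussian regression gives

$$\Phi=\Phi^\perp+\sum_{j<M}g_j\Phi_j+\eta\Phi_*,$$

where $\Phi_j$ and $\Phi_*$ are deterministic, and $\varrho,u,\eta,\Phi^\perp$ are independent. Condition on $(u,\Phi^\perp)$. Then $\det V$ is a polynomial of degree at most $2n$ in $(\varrho,\eta)$, and $\|\Phi^T\theta\|=\varrho\|Bu\|$.

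For real polynomials $P$ of degree at most $2n$ in two variables, define

$$I_0(P)=\mathbb E\big[|P(\varrho,\eta)|^{1/2}\varrho^{-n}\big],\qquad I_1(P)=\mathbb E\Big[|P(\varrho,\eta)|^{1/2}\varrho^{-n}\Big(1+\frac{|\eta|}{\varrho}\Big)^p\Big].$$

The density of $\varrho$ is proportional to $\varrho^{M-1}e^{-\varrho^2/2}$, and $M>n+p$. So both functionals are finite, and they are continuous in the coefficients of $P$ by dominated convergence. Both are homogeneous of degree $1/2$, and $I_0(P)>0$ for $P\ne0$. Compactness of the unit sphere of coefficients gives $I_1\le K_2I_0$. The law of $(\varrho,\eta)$ depends only on $M$, so $K_2$ depends only on $n,p,M$.

Apply this inequality with $P=\det V$, multiply by $\|Bu\|^{-n}$, and remove the conditioning. With (10), the result is

$$\mathbb E\Big[w(\theta)\Big(\frac{|\theta^T\phi_T|}{\|\Phi^T\theta\|}\Big)^p\Big]\le K_1^pK_2\,\mathbb E\,w(\theta).$$

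Integration over $\theta$, Tonelli's theorem and (11) give $\mathbb E\|c\|^p\le K_1^pK_2/\mu=:K^p$.

**Part 3: Singular covariance.** For $j=1,2,\dots$, replace $\phi_t$ by $\phi_t+\chi_t/j$, where the $\chi_t$ are further independent standard Gaussian vectors. Condition (7) is preserved, so the resulting weights satisfy $|c^{(j)}|_p\le K$. By Fatou's lemma, $\Lambda=\liminf_j\|c^{(j)}\|$ satisfies $|\Lambda|_p\le K$. Almost surely, a subsequence of $c^{(j)}$ therefore converges to a vector $c'$ with $\Phi c'=\phi_T$ and $\|c'\|=\Lambda$. Hence $\Phi c=\phi_T$ and $\|c\|\le\Lambda$. ∎

## Appendix C. Proof of Theorem 2

**Part 1: The trajectory satisfies (7).** Put $\bar a=\|F\|+\delta\|E\|+\kappa\|G\|$ and $\rho^2=\beta^2(1+\bar a^2)$. Since $\|A\|\le\bar a$,

$$\operatorname{Cov}(x_1)=A\Sigma_0A^T+Q\preceq\rho^2\Sigma_0 .$$

Any linear functional of finitely many states can be written as $v^Tx_0+\sum_tb_t^T\omega_t$. Advancing every state in it by one step gives $v^Tx_1+\sum_tb_t^T\omega_{t+1}$. By independence, the variance increases by a factor of at most $\rho^2$.

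Thus (7) holds for $\phi_t=x_{\tau-M+t,i}$. Let $\Phi_i=[x_{\tau-M,i},\dots,x_{\tau-1,i}]$. Theorem 1 with $p=4$ and $T=M+l$ gives

$$x_{\tau+l,i}=\Phi_ic_{l,i},\qquad |c_{l,i}|_4\le K\rho^{M+l}.\tag{12}$$

**Part 2: The regression error.** Put $\tilde e=\tilde x-x$, and let $\tilde\Phi_i$ be $\Phi_i$ with $\tilde x$ in place of $x$. At $\Delta=\Delta_i$, the residuals in (5) are

$$\omega_{t,i}+\tilde e_{t+1,i}-(F+E\Delta_i)\tilde e_{t,i}-\sum_j\pi_{ij}G\tilde e_{t,j}.$$

Let $\Gamma_i$ be the square root of the sum of their squared norms. Minkowski's inequality gives $|\Gamma_i|_4\le C(\sigma+\epsilon)$. Since $\Delta_i$ is feasible, the cost at $\hat\Delta_i$ is at most $\Gamma_i^2$. Subtracting the two sets of residuals yields $\|E(\hat\Delta_i-\Delta_i)\tilde\Phi_i\|_F\le2\Gamma_i$. Therefore

$$\|E(\hat\Delta_i-\Delta_i)\Phi_i\|_F\le2\Gamma_i+2\delta\|E\|\,\|\tilde\Phi_i-\Phi_i\|_F .$$

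The right side has $L^4$ norm at most $C(\sigma+\epsilon)$. By (12) and the Cauchy–Schwarz inequality,

$$|E(\hat\Delta_i-\Delta_i)x_{\tau+l,i}|_2\le CK\rho^{M+l}(\sigma+\epsilon).\tag{13}$$

No independence between the two factors is needed.

**Part 3: The prediction error.** The errors $\varepsilon_{l,i}=x_{\tau+l,i}-\xi_{l,i}$ satisfy

$$\varepsilon_{l+1,i}=(F+E\hat\Delta_i)\varepsilon_{l,i}+\sum_j\pi_{ij}G\varepsilon_{l,j}+E(\Delta_i-\hat\Delta_i)x_{\tau+l,i}+\omega_{\tau+l,i}.\tag{14}$$

Let $D_l=\max_i|\varepsilon_{l,i}|_2$. Then $D_0\le\epsilon$, and (13) gives

$$D_{l+1}\le\big(\|F\|+\delta\|E\|+\sqrt d\,\kappa\|G\|\big)D_l+CK\rho^{M+l}(\sigma+\epsilon)+\sqrt n\,\sigma .$$

Induction on $l$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

**(ii) ⇒ (iii).** For $k\ge M+L$, apply Lemma 4(c) and Theorem 2 with $l=L+h$. For smaller $k$, the estimate is zero and

$$\mathbb E\|x_{k+h,i}\|^2\le n\sigma^2\sum_{t=0}^{M+L+h}\bar a^{2t}.$$

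This proves (2). Proposition 1 gives the distributed implementation.

**(iii) ⇒ (i).** Suppose that an admissible network is not detectable. Choose $\delta\ge\max_i\|\Delta_i\|_F$, $h=0$ and identity covariances. Let $\mathcal U$ be the unobservable subspace. The orthogonal projections of $x_0$ and the $\omega_t$ onto $\mathcal U$ do not affect the measurements and are independent of all remaining randomness. Every estimator therefore has total MSE at least

$$\sum_{t=0}^k\big\|(A|_{\mathcal U})^t\big\|_F^2\ge k+1$$

at time $k$, because $A|_{\mathcal U}$ has spectral radius at least $1$. This contradicts (2).

**(i) ⇒ (ii).** Suppose that $S(z,\lambda)v=0$ with $v\ne0$, $|z|\ge1$ and $|\lambda|\le\kappa$. Then $Hv=0$ and $(zI-F-\lambda G)v=Eb$ for some $b\in\mathbb C^m$. If $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent, there is a real $\Delta$ with $\Delta v=b$.

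Otherwise, rescale $v$ to be real. Taking real and imaginary parts shows that $S(z',\lambda')v=0$ at every point

$$(z',\lambda')=\operatorname{Re}(z,\lambda)+t\operatorname{Im}(z,\lambda),\qquad t\in\mathbb C .$$

One of these points is real and satisfies $|z'|\ge1$ and $|\lambda'|\le\kappa$:

- If $\lambda$ is real, take $t=0$ when $z$ is real, and a large real $t$ when it is not.
- If $\lambda$ is not real, the points form a line $z'=a_0+a_1\lambda'$ with real $a_0,a_1$. Since $1\le|z|\le|a_0|+|a_1|\kappa$, one of $\lambda'=\pm\kappa$ works.

Replace $(z,\lambda)$ by this point. The corresponding $b$ is real, so again a real $\Delta$ satisfies $\Delta v=b$.

In both cases, $(F+E\Delta+\lambda G)v=zv$. Take $N=2$, $\Delta_1=\Delta_2=\Delta$ and

$$\Pi=\begin{bmatrix}\operatorname{Re}\lambda&\operatorname{Im}\lambda\\-\operatorname{Im}\lambda&\operatorname{Re}\lambda\end{bmatrix}.$$

This network is admissible, and $(1,\mathrm i)^T\otimes v$ is an unobservable eigenvector of $A$ with eigenvalue $z$. Hence (i) fails. ∎

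## Appendix E. Proof of Corollary 1

By Lemma 4(b), $\zeta$ depends only on $z$. Thus (4) is a local recursion driven by $W_2(q,\Pi)y$. Perform one of the $J$ Horner stages for this input at each step, concatenating the messages that belong to different times. With one exchange per step, node $i$ then has $\tilde x_{\tau,i}$ and the solution of (5) at the start of step $\tau+L'$. In both constructions below, the finitely many outputs with $\tau<M$ are set to zero and bounded as in Appendix D.

**Two exchanges.** For each base time $\tau$, perform two iterations of (6) in each of the steps $\tau+L',\dots,\tau+2L'-1$. Output $\xi_{2L',i}$ at step $\tau+2L'$. At most $L'$ such computations run at once, so the memory and the messages have fixed size. Theorem 2 with $l=2L'$ gives (2).

**One exchange.** At step $k$, put $\tau=k-L'$ and perform $L'$ iterations of (6) locally. In the coupling sum, replace $\xi_{l,j}$ by the earlier output $\hat x_{\tau+l|\tau+l,j}$, which node $j$ appends to its next message. Equation (14) still holds, with the errors of these outputs in its coupling sum.

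Let $\epsilon_k=\max_i|\hat x_{k|k,i}-x_{k,i}|_2$. Lemma 4(c) and (13) give

$$\epsilon_k\le C\sigma+\vartheta\max_{t<k}\epsilon_t .$$

Hence $\epsilon_k\le C\sigma/(1-\vartheta)$ for all $k$. ∎
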